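\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionI}{Assumption I}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}_{\mathrm{B}}}
\newcommand{\toB}{\xrightarrow{\mathrm{B}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\boot}{\mathrm{boot}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\pr}{\mathrm{pr}_U}

\title{A Direct Proof of the Asymptotics for Multistate Models\\
With Reporting Delays and Incomplete Event Adjudication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
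Reserves in disability insurance are computed from transition hazards that must be estimated while some claims are unreported and others are undecided. Buchardt, Furrer, and Sandqvist proposed a stepwise M-estimator for this situation. Using empirical process theory, they showed that it is consistent and asymptotically normal and that it can be bootstrapped. We give an elementary proof of their theorem under the same assumptions. It rests on one short lemma, which controls an average near a single parameter value and applies to the sample and the resample alike. Consistency of all the estimators then follows from one covering argument, and both normal limits follow from one linear identity.

The only limit theorems quoted are the strong law of large numbers, Lindeberg's central limit theorem, and Slutsky's lemma. The bootstrap conclusion is obtained in a stronger form, conditionally on almost every data sequence.
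\end{abstract}

\section{Introduction}

A disability insurer holds reserves for benefits that may be paid out over decades, and the size of these reserves depends on estimated rates of disablement and reactivation. The newest data say the most about current trends, but they are also the least complete. Some events have not yet been reported, and some reports will later be rejected. An insurer who wishes to use such data needs estimators that correct for both effects, together with a measure of their uncertainty.

\citet{BFS}, henceforth BFS, provide such estimators for general multistate models. They fit an adjudication model, then a reporting delay model, and finally the transition hazards, inserting the earlier estimates at each stage. Their Theorem~1 states that the three estimators and their bootstrap versions are consistent and asymptotically normal, and it is the basis for the confidence intervals in their application. The purpose of this paper is to prove that theorem from first principles.

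\subsection{Relevant literature}

The proof in BFS verifies the hypotheses of several general results. Consistency is obtained one stage at a time, from Theorem~2.1 of \citet{NM} and two applications of Theorem~1 of \citet{DVK}, with a Glivenko--Cantelli class for each stage. It is carried over to the resample by the bootstrap Glivenko--Cantelli theorem of \citet{GZ}. The normal limits come from the theorem of \citet{Hahn} on bootstrapped moment estimators, whose conditions are checked with the help of a Donsker theorem and a result of \citet{AD}.

Other routes to results of this kind are available. \citet{AG} treat bootstrapped M-estimators by empirical process methods. \citet{Lok} expands stacked estimating equations directly, but for the bootstrap appeals to a Donsker property and the master theorem of \citet{Kosorok}. The general two-stage theory in the supplement to \citet{GHPS} takes as input uniform laws of large numbers, central limit theorems, and linear representations of the first stage. Closest to our treatment of normality are \citet{CB}, who avoid empirical processes and expand the resampled equation around the original estimate. They require a second derivative of the estimating function, which BFS do not assume, and their conclusions concern a suitably chosen root rather than a global maximizer.

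Our tools are classical. The covering argument is due to \citet{Wald}, the expansion of the score goes back to \citet{Cramer}, and the stacking of scores to \citet{Newey}. For the original sample, our Lemma~\ref{lem:local} is essentially Lemma~4.3 of \citet{NM}. Limit theorems for resampled averages are found in \citet{BF}, \citet{Singh}, and \citet{Athreya}.

\subsection{Our contribution}

We arrange these tools so that the general theorems above are no longer needed, and so that no argument is repeated across stages or between sample and resample. Three observations make this possible. Firstly, a wrong parameter value has a \emph{first} wrong block, and the criterion of that stage alone rules out a whole neighborhood of the value in the joint parameter space. Hence Wald's argument covers all stages at once, with no induction and no analysis of plug-in errors. Secondly, this argument and the expansion of the score need only control of an average near one point, and that follows from the scalar law of large numbers for both sample and resample. Thirdly, the resampled score at the original estimate is exactly centered, so Lindeberg's theorem applies to it directly and stochastic equicontinuity never enters.

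Sections~\ref{sec:model} and~\ref{sec:est} recall the model and the estimators, Section~\ref{sec:asymp} states the theorem, and Section~\ref{sec:closing} concludes. The regularity conditions and the complete proof follow in the Supplementary material. There, Section~\ref{sup:criteria} deals with the likelihood of one subject, and Section~\ref{sup:asymp} contains the entire large-sample argument.

\section{Model Specification}\label{sec:model}

The model is that of BFS, and we keep their numbering of the assumptions. A subject with baseline covariates $X$, which we suppress, moves between finitely many states. The jump-times and jump-marks are $(T^*_m,Y^*_m)_{m\ge1}$, the history up to time $t$ is $J^*(t)$, and the transition hazards are $\mu^*_{jk}\{t;J^*(t-),\theta\}$. The $m$th jump is reported after a delay $U^*_m\ge0$, whose distribution function given $X$ and $J^*(T^*_m)=J$ is
\[
\pr(u;J,f)=\exp\Big\{-\int_u^\infty\alpha(s;J,f)\dd s\Big\}.
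\]
The function $\alpha$ is the reverse time hazard.

The jumps reported by the time of analysis $\eta$ form the sequence $(T_m,Y_m,U_m)_{m\ge1}$, with counting processes $N_{jk}$. Let $\mathcal F_t$ be generated by $X$ and the pairs $(T_m,Y_m)$ with $T_m\le t$, and let $\Lambda_{jk}(\cdot\,;\theta,f)$ be the $\mathcal F$-compensator of $N_{jk}$.

\begin{assumption}
The reporting times $T^*_m+U^*_m$ are nondecreasing in $m$.
\end{assumption}

The subject is sampled on an event $A$ of positive probability and is followed on $(V,C]$, where $C\le\eta$. Expectations concerning a sampled subject are conditional on $A$. The reported jumps in $(V,C]$ are $(T^c_m,Y^c_m,U^c_m)_{m\le M}$, with history $J^c$ and counting processes $N^c_{jk}$. Let $\mathcal F^c_t$ be generated by $X$, $C\wedge t$, the pairs $(T^c_m,Y^c_m)$ with $T^c_m\le t$, and the entry information $\mathcal G$. The latter contains $A$, $V$, and whatever is needed from before entry to evaluate the hazards.

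\begin{assumption}
Given $A$, the $\mathcal F^c$-compensator of $N^c_{jk}$ is $1_{(V,C]}(t)\Lambda_{jk}(\mathrm dt;\theta,f)$. Furthermore, the law of $U^c_m$ given $\mathcal F^c_{T^c_m}$ and $A$ is that of $U_l$ given $\mathcal F_{T_l}$, where $T_l=T^c_m$.
\end{assumption}

What the insurer sees is a possibly longer list of reports. The sequence $(T^c_m,Y^c_m,U^c_m)$ is what remains once adjudication has removed the false ones.

\begin{assumption}
Each report is adjudicated no later than the arrival of the next.
\end{assumption}

At time $\eta$, therefore, only the outcome $\xi\in\{0,1\}$ of the last report can be unknown. The adjudication model conditions on a part $\mathcal H_t$ of the information available at time $t$. This part includes $X$, $\mathcal G$, $C\wedge t$, the confirmed jumps, and the latest report with its delay and adjudication record. It need not increase with $t$. We write $Z^{\obs}$ for all data on the subject at time $\eta$ and $Z$ for the data in $\mathcal H_\eta$, and we put $w(x,Z;g)=\mathbb P_g(\xi=x\mid Z)$.

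Each adjudication is itself a finite-state process. Let $N^\xi_{jk}$ count the transitions from $j$ to $k$ over all reports, and let $I^\xi_j(t)$ indicate that the running adjudication is in state $j$ just before $t$. The hazards given $\mathcal H_{t-}$ are $\omega_{jk}(t;\mathcal H_{t-},g)$. In integrated form, this means that
\begin{equation}\label{eq:hazard}
\E\int_0^\eta\phi(t)\,N^\xi_{jk}(\mathrm dt)
=\E\int_0^\eta\phi(t)I^\xi_j(t)\omega_{jk}(t;\mathcal H_{t-},g_0)\dd t
\end{equation}
whenever $\phi(t)\ge0$ is a measurable function of $t$ and the data in $\mathcal H_{t-}$. The true parameters are $g_0\in\mathbb G$, $f_0\in\mathbb F$, and $\theta_0\in\Theta$.

\section{Estimation}\label{sec:est}

\subsection{The three criteria}

Put $\alpha_m(s;f)=\alpha\{s;J^c(T^c_m),f\}$. The log-likelihoods of the adjudications and the delays are
\begin{align*}
\ell_\xi(g)&=\sum_{j\ne k}\Big\{\int_0^\eta\log\omega_{jk}(t;\mathcal H_{t-},g)\,N^\xi_{jk}(\mathrm dt)
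-\int_0^\eta I^\xi_j(t)\omega_{jk}(t;\mathcal H_{t-},g)\dd t\Big\},\\
\ell_U(f)&=\sum_{m=1}^M\Big\{\log\alpha_m(U^c_m;f)-\int_{U^c_m}^{\eta-T^c_m}\alpha_m(s;f)\dd s\Big\}.
\end{align*}
We set $\alpha_m(0;f)=1$, so that a delay of exactly zero contributes its log-probability. For the events, $\ell(\theta;f)$ is the logarithm of the partial likelihood \citep[Section~II.7.3]{ABGK}, that is, of the product integral
\[
\prod_{t\in(V,C]}\prod_j\Big[\prod_{k\ne j}\Lambda_{jk}(\mathrm dt;\theta,f)^{\Delta N_{jk}(t)}\Big]
\Big\{1-\sum_{k\ne j}\Lambda_{jk}(\mathrm dt;\theta,f)\Big\}^{1-\sum_{k\ne j}\Delta N_{jk}(t)}.
\]
Lemma~1 of BFS gives a formula for $\Lambda_{jk}$, which we do not use. BFS impose the following condition throughout, without a number; see their Section~4.1.

\begin{assumptionI}
The function $\E\,\ell(\theta;f)$ has $(\theta_0,f_0)$ as its only maximizer.
\end{assumptionI}

Both $\ell_U$ and $\ell$ depend on $\xi$. Let $\ell_U(f;x)$ and $\ell(\theta;f,x)$ be their values when the last report is excluded ($x=0$) or included ($x=1$). The three criteria are the following functions of $Z^{\obs}$:
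\begin{gather*}
\ell_1(g)=\ell_\xi(g),\qquad
\ell_2(g,f)=\sum_{x=0}^1w(x,Z;g)\ell_U(f;x),\\
\ell_3(g,f,\theta)=\sum_{x=0}^1w(x,Z;g)\ell(\theta;f,x).
\end{gather*}

\subsection{The estimators and their bootstrap versions}

Collect the parameters as $\beta=(\beta_1,\beta_2,\beta_3)=(g,f,\theta)\in\mathbb B=\mathbb G\times\mathbb F\times\Theta$, with true value $\beta_0=(\beta_{01},\beta_{02},\beta_{03})$. The subjects $Z^{\obs}_1,Z^{\obs}_2,\ldots$ are independent with common law $P$. Let $P_n$ be the empirical measure of the first $n$ subjects. Let $P_n^{\boot}$ be that of a resample $Z^{\obs}_{n1},\ldots,Z^{\obs}_{nn}$ drawn from them with replacement \citep{Efron}. We write $Q\phi=\int\phi\dd Q$, with any parameter value held fixed in the integration.

In what follows, $Q_n$ stands for either $P_n$ or $P_n^{\boot}$. The associated estimator $b_n=(b_{n1},b_{n2},b_{n3})$ is any measurable solution of
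\begin{equation}\label{eq:def}
b_{nr}\in\operatorname*{arg\,max}_{\beta_r}\;Q_n\ell_r(b_{n1},\ldots,b_{n,r-1},\beta_r),\qquad r=1,2,3.
\end{equation}
For $Q_n=P_n$ this is $\hat\beta_n=(\hat g_n,\hat f_n,\hat\theta_n)$, and for $Q_n=P_n^{\boot}$ it is $\hat\beta_n^{\boot}=(\hat g_n^{\boot},\hat f_n^{\boot},\hat\theta_n^{\boot})$.

\section{Asymptotic Properties}\label{sec:asymp}

One mode of convergence serves for both estimators. Let $\PB$ denote probability given the data sequence. We say that a sequence of events $E_n$ holds \emph{typically} if $\PB(E_n)\to1$ almost surely. This property is preserved under finite intersections. We write $x_n\toB x$ if, for every $\varepsilon>0$, typically $\|x_n-x\|<\varepsilon$. When $x_n$ depends on the data alone, this is almost sure convergence. In general it implies convergence in probability, by bounded convergence.

Define the stacked score $h=(h_1,h_2,h_3)$ by $h_r=\nabla_{\beta_r}\ell_r$, and let
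\[
H=P\nabla h(\beta_0),\qquad \Omega=P(hh^\top)(\beta_0),\qquad \Sigma=H^{-1}\Omega(H^{-1})^\top.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--3 and I hold, together with Assumptions 5--7 of Section~\ref{sup:criteria}.
\begin{enumerate}[(i)]
\item Consistency: $\hat\beta_n\to\beta_0$ almost surely and $\hat\beta_n^{\boot}\toB\beta_0$. In particular, $\hat g_n$, $\hat f_n$, $\hat\theta_n$ and their bootstrap versions are weakly consistent.
\item Asymptotic normality: If Assumption~8 of Section~\ref{sup:asymp} also holds, then
\[
n^{1/2}(\hat\beta_n-\beta_0)\to N(0,\Sigma)
\quad\text{and}\quad
n^{1/2}(\hat\beta_n^{\boot}-\hat\beta_n)\to N(0,\Sigma)
\]
in distribution. The second limit holds conditionally on almost every data sequence, and also unconditionally. In particular, both $\theta$-components tend to $N(0,\mathbf V)$, where $\mathbf V$ is the $\theta$-block of $\Sigma$.
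\end{enumerate}
\end{theorem}

Section~\ref{sup:variance} shows that $\mathbf V$ is the matrix given by BFS, so Theorem~\ref{thm:main} contains their Theorem~1. That the ordinary estimators are even strongly consistent was already remarked in their Supplementary material.

\section{Closing Remarks}\label{sec:closing}

The proof uses less than is assumed. Given Assumption~I, it never calls on Assumptions 7(i) and 7(v), on the bound for the gradient in 7(vi), or on the uniqueness of the root in 8(i). In 8(iii), an integrable envelope is enough. Moreover, the multistate model enters only through Lemma~\ref{lem:criteria}. Section~\ref{sup:asymp} applies unchanged to any finite number of stages whose criteria have the two properties listed in that lemma.

\appendix
\section*{Supplementary Material}

\section{Properties of the Criteria}\label{sup:criteria}

The following are the regularity conditions of BFS. Their Assumption~4 concerns an approximation and is not a hypothesis of the theorem. Suprema of hazards are over parameters, histories, and covariates.

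\setcounter{assumption}{4}
\begin{assumption}\leavevmode
\begin{enumerate}[(i)]
\item If $g\ne g_0$, then with positive probability some $I^\xi_j\omega_{jk}$ differs under $g$ and $g_0$ on a subset of $[0,\eta]$ of positive Lebesgue measure.
\item $\mathbb G$ is a compact Euclidean set with $g_0$ as an interior point.
\item Each $\omega_{jk}$ depends continuously on $g$.
\item $\E\sup_g|\ell_\xi(g)|<\infty$ and $\int_0^\eta\sup\omega_{jk}(t;\cdot)\dd t<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}\leavevmode
\begin{enumerate}[(i)]
\item If $f\ne f_0$, then with positive probability some $\alpha_m$, $m\le M$, differs under $f$ and $f_0$ on a subset of $[0,\eta-T^c_m]$ of positive Lebesgue measure.
\item $\mathbb F$ is a compact Euclidean set with $f_0$ as an interior point.
\item $\alpha$ depends continuously on $f$.
\item $\E\sup_f|\ell_U(f;x)|<\infty$ for $x=0,1$, and $\int_0^\eta\sup\alpha(t;\cdot)\dd t<\infty$.
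\item $w(1,Z;g)$ depends continuously on $g$.
\end{enumerate}
\end{assumption}

\begin{assumption}\leavevmode
\begin{enumerate}[(i)]
\item No two values of $\theta$ have almost surely equal hazards $(\mu^*_{jk})$.
\item $\Theta$ is a compact Euclidean set with $\theta_0$ as an interior point.
\item $P\sup_\beta|\ell_3(\beta)|<\infty$.
\item $\int_0^\eta\sup\mu^*_{jk}(t;\cdot)\dd t<\infty$.
\item Each $\mu^*_{jk}$ depends continuously on $\theta$.
\item $\ell_3$ is continuously differentiable in $\beta$, and $P\sup_\beta\|\nabla\ell_3(\beta)\|<\infty$.
\end{enumerate}
\end{assumption}

In 5(i) and 6(i), BFS ask that the hazards be ``not almost surely equal''. We have spelled this out as referring to the times at which the hazards enter the likelihood. Under a weaker reading, $\ell_\xi$ or $\ell_U$ could agree almost surely at two parameter values.

\begin{lemma}\label{lem:criteria}
Under Assumptions 1--3, I, and 5--7, the following holds for $r=1,2,3$.
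\begin{enumerate}[(a)]
\item Almost surely $\ell_r$ is continuous on $\mathbb B$, and $P\sup_\beta|\ell_r|<\infty$.
\item The function $\beta_r\mapsto P\ell_r(\beta_{01},\ldots,\beta_{0,r-1},\beta_r)$ has $\beta_{0r}$ as its only maximizer.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By 5(iv) and 7(iv), the number of adjudication transitions and the number $M$ have finite means. Hence $\ell_\xi(g)$ and $\ell_U(f;x)$ are finite sums of logarithms and Lebesgue integrals. The integrals are finite and continuous in the parameter by parts (iii) and (iv) of Assumptions 5 and 6 and dominated convergence. Since $\sup_g|\ell_\xi(g)|$ and $\sup_f|\ell_U(f;x)|$ are almost surely finite, the hazards inside the logarithms never vanish, so the logarithms are continuous too. As the weights $w$ are continuous and lie in $[0,1]$, this proves (a) for $r=1,2$. For $r=3$ it is contained in 7(iii) and 7(vi).

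(b) The imputation does not change expectations at $g_0$. Indeed, $\ell_3(g_0,f_0,\theta)=\E\{\ell(\theta;f_0)\mid Z\}$, so the case $r=3$ follows from Assumption~I. Likewise $P\ell_2(g_0,f)=\E\,\ell_U(f)$, because
\[
\ell_U(f)-\ell_2(g_0,f)=\{\xi-\E(\xi\mid Z)\}\{\ell_U(f;1)-\ell_U(f;0)\}
\]
and the last factor is an integrable function of $Z$.

The cases $r=1,2$ are now two instances of the information inequality, in the following form. Let $N$ and $R$ be random measures and let $\lambda_0,\lambda\ge0$ be random functions. Suppose that $\E\int(\lambda_0+\lambda)\dd R<\infty$ and that
\begin{equation}\label{eq:campbell}
\E\int\phi(\lambda_0,\lambda)\dd N=\E\int\phi(\lambda_0,\lambda)\lambda_0\dd R
\quad\text{for all Borel }\phi\ge0.
\end{equation}
Almost surely $N$ gives no mass to $\{\lambda_0=0\}$, and there we set $\log(\lambda_0/\lambda)=0$. Apply \eqref{eq:campbell} to the positive and negative parts of $\log(\lambda_0/\lambda)$. The negative part has a finite integral, since $\lambda_0\log(\lambda/\lambda_0)\le\lambda$. Therefore
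\begin{equation}\label{eq:gibbs}
\E\Big\{\int\log\frac{\lambda_0}{\lambda}\dd N-\int(\lambda_0-\lambda)\dd R\Big\}
=\E\int\Big(\lambda_0\log\frac{\lambda_0}{\lambda}-\lambda_0+\lambda\Big)\dd R.
\end{equation}
The integrand on the right is zero where $\lambda=\lambda_0$ and positive elsewhere, because $\log y<y-1$ for $y\ne1$.

For $r=1$, let $N=(N^\xi_{jk})$, and let $R$ be Lebesgue measure on one copy of $[0,\eta]$ for each pair $j\ne k$. Let $\lambda$ and $\lambda_0$ be $I^\xi_j\omega_{jk}$ under $g$ and $g_0$. The integrability condition is in 5(iv), and \eqref{eq:campbell} follows from \eqref{eq:hazard}. The left side of \eqref{eq:gibbs} is $P\ell_1(g_0)-P\ell_1(g)$, and the right side is positive for $g\ne g_0$ by 5(i).

For $r=2$, let $R$ be Lebesgue measure plus a unit mass at zero on one interval $[0,\eta-T^c_m]$ for each $m\le M$. Let $N$ put a unit mass at $U^c_m$ in the $m$th interval. The delay distribution truncated to this interval has distribution function $G_m(u;f)=\exp\{-\int_u^{\eta-T^c_m}\alpha_m(s;f)\dd s\}$ and $R$-density $\alpha_mG_m$. Let $\lambda$ and $\lambda_0$ be this density under $f$ and $f_0$. Then
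\[
\int\lambda\dd R=\int\lambda_0\dd R=M,\qquad \ell_U(f)=\int\log\lambda\dd N.
\]
By Assumption~1, the event $\{T_l<\infty\}$ equals $\{U^*_l\le\eta-T^*_l\}$, and on it the first $l$ reported jumps are the first $l$ jumps. So the law of $U_l$ given $\mathcal F_{T_l}$ is $\pr$ truncated to $[0,\eta-T_l]$. By Assumption~2, $U^c_m$ thus has density $\lambda_0$ given $\mathcal F^c_{T^c_m}$, and conditioning term by term gives \eqref{eq:campbell}. The left side of \eqref{eq:gibbs} is $\E\,\ell_U(f_0)-\E\,\ell_U(f)$. If the right side vanishes, then almost surely $G_m(\cdot\,;f)=G_m(\cdot\,;f_0)$ for all $m\le M$. Taking logarithms and differentiating gives $\alpha_m(\cdot\,;f)=\alpha_m(\cdot\,;f_0)$ almost everywhere on $[0,\eta-T^c_m]$, so $f=f_0$ by 6(i).
\end{proof}

\begin{remark}
The integrability of $\alpha$ at the origin in 6(iv) gives the delay an atom at zero. It fails for the Weibull model used by BFS, where $\alpha(t)$ is of order $1/t$. If the reported delays are almost surely positive, the proof above needs only integrability of $\sup\alpha$ on $[u,\eta]$ for each $u>0$. Theorem~\ref{thm:main} therefore remains true with this modification.
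\end{remark}

\section{Asymptotics for the Parameters}\label{sup:asymp}

We discard the $P$-null set in Lemma~\ref{lem:criteria}(a), which almost surely contains no sampled or resampled subject. All suprema below are measurable, since by continuity they may be taken over countable sets.

\subsection{Averages near one point}

\begin{lemma}\label{lem:local}
Let $F(z,\beta)$ take values in a Euclidean space. Suppose that it is measurable in $z$ and continuous in $\beta\in D\subseteq\mathbb B$, and that $P\sup_{\beta\in D}\|F(\beta)\|<\infty$. For every $b\in D$ and $\varepsilon>0$ there is an open ball $O$ centered at $b$ such that, typically,
\[
\sup_{\beta\in O\cap D}\|Q_nF(\beta)-PF(b)\|<\varepsilon.
\]
\end{lemma}

\begin{proof}
We first show that $Q_n\phi\toB P\phi$ for each integrable real function $\phi$. For $P_n$ this is the strong law of large numbers. For $P_n^{\boot}$, split $\phi$ according to whether $|\phi|\le a$. The resampled average of the bounded part has conditional variance at most $a^2/n$, so
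\[
\E_{\mathrm B}|P_n^{\boot}\phi-P_n\phi|\le an^{-1/2}+2P_n\big(|\phi|1\{|\phi|>a\}\big).
\]
Let $n\to\infty$ and then $a\to\infty$ through the integers. By the strong law, the left side tends to zero almost surely, and Markov's inequality gives the claim.

Now put $\rho=\sup_{\beta\in O\cap D}\|F(\beta)-F(b)\|$. By dominated convergence, $P\rho<\varepsilon$ if $O$ is small enough. The supremum in the lemma is then at most
\[
Q_n\rho+\|Q_nF(b)-PF(b)\|\toB P\rho<\varepsilon.\qedhere
\]
\end{proof}

\subsection{Consistency}

\begin{proposition}\label{prop:cons}
Under Assumptions 1--3, I, and 5--7, we have $b_n\toB\beta_0$ for both choices of $Q_n$.
\end{proposition}

\begin{proof}
Take $b\in\mathbb B$ with $b\ne\beta_0$, and let $r$ be the first block in which they differ. For $\beta\in\mathbb B$, put
\[
F(\beta)=\ell_r(\beta_1,\ldots,\beta_{r-1},\beta_r)-\ell_r(\beta_1,\ldots,\beta_{r-1},\beta_{0r}).
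\]
The earlier blocks of $b$ are correct, so $PF(b)<0$ by Lemma~\ref{lem:criteria}(b). By Lemma~\ref{lem:criteria}(a), we may apply Lemma~\ref{lem:local} with $\varepsilon=-PF(b)$. It gives an open ball $O_b$ around $b$ such that typically $Q_nF<0$ throughout $O_b\cap\mathbb B$. But $Q_nF(b_n)\ge0$ by \eqref{eq:def}. Hence typically $b_n\notin O_b$.

For any $\delta>0$, finitely many of these balls cover the compact set $\{b\in\mathbb B:\|b-\beta_0\|\ge\delta\}$. Typically $b_n$ lies in none of them, and then $\|b_n-\beta_0\|<\delta$.
\end{proof}

\subsection{Asymptotic normality}

\begin{assumption}
On a closed ball $D$ around $\beta_0$:
\begin{enumerate}[(i)]
\item $h$ exists, and $Ph(\beta)=0$ has exactly one solution.
\item $\|h(\beta)\|\le\bar h$ for a function $\bar h$ of $Z^{\obs}$ with $P\bar h^2<\infty$.
\item $\nabla h$ exists, is continuous in $\beta$, and has a square-integrable envelope.
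\item $H^\top H$ is nonsingular.
\end{enumerate}
\end{assumption}

Since $H$ is square, (iv) says that it is invertible. We shrink $D$, if necessary, so that it lies inside $\mathbb B$.

We use Lindeberg's theorem in the following form \citep[Proposition~2.27]{vdV}. For each $n$, let $W_{n1},\ldots,W_{nn}$ be independent and identically distributed vectors with mean zero. If $\E W_{n1}W_{n1}^\top\to\Omega$, and $\E\|W_{n1}\|^21\{\|W_{n1}\|>\varepsilon n^{1/2}\}\to0$ for every $\varepsilon>0$, then $n^{-1/2}\sum_iW_{ni}\to N(0,\Omega)$ in distribution.

\begin{proposition}\label{prop:norm}
Under Assumptions 1--3, I, and 5--8, the limits in Theorem~\ref{thm:main}(ii) hold.
\end{proposition}

\begin{proof}
Let $(Q_n,b_n,c_n)$ be either $(P_n,\hat\beta_n,\beta_0)$ or $(P_n^{\boot},\hat\beta_n^{\boot},\hat\beta_n)$. By Proposition~\ref{prop:cons}, the segment from $c_n$ to $b_n$ typically lies in any given open ball around $\beta_0$. When it lies in the interior of $D$, the three maxima in \eqref{eq:def} are interior, so $Q_nh(b_n)=0$. Integrating along the segment then gives
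\begin{equation}\label{eq:linear}
H_n\,n^{1/2}(b_n-c_n)=-n^{1/2}Q_nh(c_n),\qquad
H_n=\int_0^1Q_n\nabla h\{c_n+s(b_n-c_n)\}\dd s.
\end{equation}
Apply Lemma~\ref{lem:local} at $\beta_0$ to $F=(\nabla h,h,hh^\top)$, which has an integrable envelope by 8(ii) and 8(iii). This yields $H_n\toB H$ and, almost surely,
\begin{equation}\label{eq:moments}
P_nh(\hat\beta_n)\to Ph(\beta_0),\qquad P_n(hh^\top)(\hat\beta_n)\to\Omega.
\end{equation}
Almost surely $P_nh(\hat\beta_n)=0$ for all large $n$, so $Ph(\beta_0)=0$.

We claim that $n^{1/2}Q_nh(c_n)\to N(0,\Omega)$. In the first case this is the ordinary central limit theorem. In the second case, condition on the data and put $W_{ni}=h(Z^{\obs}_{ni},\hat\beta_n)$. For large $n$, these vectors are independent and identically distributed with mean $P_nh(\hat\beta_n)=0$. Their covariance tends to $\Omega$ by \eqref{eq:moments}. For every integer $a$, once $\varepsilon n^{1/2}\ge a$,
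\[
\E_{\mathrm B}\|W_{n1}\|^21\{\|W_{n1}\|>\varepsilon n^{1/2}\}
\le P_n\big(\bar h^21\{\bar h>a\}\big)\to P\big(\bar h^21\{\bar h>a\}\big)
\]
almost surely, and the limit tends to zero as $a\to\infty$. Lindeberg's theorem thus proves the claim for almost every data sequence.

As $H$ is invertible, Slutsky's lemma applied to \eqref{eq:linear} gives $n^{1/2}(b_n-c_n)\to N(0,\Sigma)$. In the second case the lemma is applied under $\PB$ for almost every fixed data sequence, and the unconditional limit follows by bounded convergence.
\end{proof}

Propositions~\ref{prop:cons} and~\ref{prop:norm} together prove Theorem~\ref{thm:main}.

\subsection{The form of the variance}\label{sup:variance}

Let $\kappa=(h_1,h_2)$ be the nuisance score. With everything evaluated at $\beta_0$, put $K=P\nabla_{(g,f)}\kappa$, $L_1=P\nabla_\theta h_3$, and $L_2=P\nabla_{(g,f)}h_3$. Since $\kappa$ does not involve $\theta$,
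\[
H=\begin{pmatrix}K&0\\L_2&L_1\end{pmatrix},
\]
so $K$ and $L_1$ are invertible. With $\psi=-K^{-1}\kappa$, the $\theta$-component of $H^{-1}h$ is $L_1^{-1}(h_3+L_2\psi)$. Consequently,
\[
\mathbf V=L_1^{-1}P\{(h_3+L_2\psi)(h_3+L_2\psi)^\top\}(L_1^{-1})^\top.
\]
BFS write $\mathbf V$ as the covariance of $H_1^{-1}(h+H_2\psi)$, where $H_1$ and $H_2$ are the $\theta$-columns and the nuisance columns of $H$. As $H_1$ is not square, $H_1^{-1}$ is to be read as a left inverse. The two expressions agree for every left inverse, because $h+H_2\psi=H_1L_1^{-1}(h_3+L_2\psi)$.

\end{document}
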